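# The Price of Statistical Optimality Beyond Least Squares: Step Decay and Limits for Every Stochastic Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic objective, the final iterate of stochastic gradient descent (SGD) with the Step Decay schedule is within a logarithmic factor of the statistical minimax rate of that objective (Ge, Kakade, Kidambi and Netrapalli, 2019). This work asks whether any method has such a guarantee on all smooth, strongly convex objectives. It considers the simplest noise model, in which gradients are observed with additive isotropic Gaussian noise.

The answer is no. The main result shows that *every* algorithm, however adaptive and whatever its memory, can need $\Omega(\sqrt\kappa/\log\kappa)$ times more gradients than the empirical risk minimizer needs samples, where $\kappa$ is the condition number. This holds at every time horizon, however long. The optimization and statistical costs of a problem can therefore multiply, although in worst-case rates they add.

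This paper also shows that Step Decay loses a factor $\widetilde O(\min\{d,\kappa\})$ in dimension $d$, and that no schedule of stable stepsizes loses less. Finally, it gives an algorithm that loses only $\widetilde O(\kappa^{2/3})$ on every objective and in every dimension, with no regularity assumption on the Hessian. The optimal exponent thus lies between $1/2$ and $2/3$; its exact value is left open.

## 1 Introduction

A stochastic gradient method can be judged against the hardest problem in a class, or against the best estimator for the problem at hand. The second standard is more demanding, since most directions of an objective may have far more curvature than its flattest one. This paper studies when that standard can be met with finitely many gradients.

**Least squares:** Ge et al. (2019) showed that polynomially decaying stepsizes leave SGD's final iterate a condition number away from the statistical minimax rate. They also showed that halving the stepsize at regular intervals reduces the loss to a logarithm, and they proposed extending this guarantee to smooth convex functions.

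**Smooth convex objectives:** For a fixed regular objective, averaged SGD attains the statistical rate in the limit (Polyak and Juditsky, 1992). Finite-sample versions assume a regular Hessian, and take effect once the iterates see a nearly quadratic function (Bach and Moulines, 2011; Frostig et al., 2015; Li et al., 2022). The empirical risk minimizer (ERM) needs no such assumption. This raises the following question:

> Is there a stepsize schedule, or any algorithm that uses stochastic gradients, that comes within logarithmic factors of the statistical minimax rate on every smooth, strongly convex objective?

We call the factor that a method loses its *price*. Section 2 gives the definition, and Table 1 summarizes the answer.

| Objectives | Method | Price |
|---|---|---|
| Quadratic | Step Decay | $O(\log T)$ (Ge et al., 2019) |
| Smooth, strongly convex | Step Decay | $\widetilde O(\min\{d,\kappa\})$ (Theorem 1) |
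| Smooth, strongly convex | Any schedule with stepsizes in $[0,1/L]$ | $\Omega(\min\{d,\kappa\})$ (Theorem 2) |
| Smooth, strongly convex | **Any algorithm** | $\Omega(\sqrt\kappa/\log\kappa)$ (Theorem 3) |
| Smooth, strongly convex | Algorithm 2 | $\widetilde O(\kappa^{2/3})$ (Theorem 4) |

*Table 1: Factor lost against the statistical minimax rate of the instance after $T$ queries. The notation $\widetilde O$ hides powers of $\log\kappa$ and $\log T$. Theorem 3 uses dimension at most $\kappa^2$.*

**Our contributions:**

- *Step Decay remains the best schedule.* In fixed dimension it is statistically optimal, up to logarithms, on every smooth, strongly convex objective. In high dimension every schedule pays the full condition number.
- *No algorithm is statistically optimal.* On one family of objectives, ERM needs $n$ samples and $O(\sqrt\kappa)$ exact gradients suffice, yet $\Omega(n\sqrt\kappa/\log\kappa)$ noisy gradients are necessary. Here $n$ can be arbitrarily large.
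- *The factor $\kappa$ can be beaten.* An accelerated method built from constant-stepsize SGD runs has price $\widetilde O(\kappa^{2/3})$. We know of no earlier dimension-free guarantee with a price polynomially smaller than $\kappa$ for this class.

**Related work:**

*Final iterates.* Pan, Ye and Zhang (2022), Wu et al. (2022) and Colomban, Bach and Schaipp (2026) refine the analysis of schedules for least squares. Grimmer and Shen (2026) and Condat and Richtárik (2026) obtain exact worst-case results for smooth convex objectives. Worst-case results do not compare a method with the statistical rate of the instance.

*Optimality on every instance.* Duchi and Ruan (2021) develop an asymptotic theory based on tilting the problem. Zhu et al. (2016) define a finite-sample local complexity through two-point comparisons, and attain it up to logarithms in one dimension. Juditsky and Nesterov (2014) and Asi, Levy and Duchi (2021) use geometrically shrinking stages to adapt to growth conditions. The proof of Theorem 1 carries that idea over to the final iterate. The drift toward flatter regions used in Theorem 2 is a known effect of gradient noise (Blanc et al., 2020).

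*Lower bounds.* Classical stochastic complexities are the sum of a deterministic complexity and a sample complexity; Foster et al. (2019) discuss this pattern. A product is easy to force if the noise may depend on the query, for instance by an oracle that usually withholds information (Arjevani et al., 2023). Here the noise is a fixed Gaussian. Our construction uses Nesterov's (2004) chain function and random rotations (Woodworth and Srebro, 2016). It also borrows from the wall function of Bubeck et al. (2019) and the information recursions of Simchowitz, El Alaoui and Recht (2018).

*Algorithms.* Algorithm 2 combines the local entropy of Chaudhari et al. (2017) with the gradient sliding of Lan (2016). Its new step is to use a small multiple of the objective itself to absorb gradient noise.

**Paper organization:** Section 2 defines the model and the benchmark. Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

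## 2 Problem Setup

**Notation:** Norms are Euclidean. The letters $c,C$ denote positive universal constants that may change between lines.

We minimize a function $f:\mathbb R^d\to\mathbb R$ that is $L$-smooth and $\mu$-strongly convex, and write $\kappa=L/\mu$. Its minimizer is $w^*$, and the excess risk is $\mathcal E(w)=f(w)-f(w^*)$. A query at $w$ returns
$$\widehat\nabla f(w)=\nabla f(w)+\sigma\xi,\qquad \xi\sim N(0,I),\tag{1}$$
with fresh noise at each query. This is the gradient of the sample loss $f(w)+\sigma\langle\xi,w\rangle$. The ERM $\widehat w_n$ minimizes the average of $n$ such losses.

For real $n>0$, define the **statistical minimax rate** of $f$ by
$$\Phi_n=\mathbb E\,\varphi\Big(\frac{\sigma\xi}{\sqrt n}\Big),\qquad \varphi(\zeta)=\max_w\big\{\langle\zeta,w-w^*\rangle-\mathcal E(w)\big\}.\tag{2}$$
This is a Gaussian offset complexity in the sense of Liang, Rakhlin and Sridharan (2015). For a quadratic with Hessian $H$, it equals the classical rate $\sigma^2\operatorname{tr}(H^{-1})/(2n)$. In general,
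$$\frac{\sigma^2d}{2Ln}\le\Phi_n\le\frac{\sigma^2d}{2\mu n}.\tag{3}$$
Lemma 5 justifies the name. ERM has expected excess risk at most $\Phi_{n/4}$. No estimator beats $\Phi_n/4$ on average over small linear perturbations of $f$, even if it knows $f$.

Fix a sufficiently small universal constant $\delta_0>0$. A method that starts at $w_0$ and makes $T$ queries has **price** at most $AP$, with $A,P\ge1$, if its output satisfies
$$\mathbb E\,\mathcal E(\widehat w)\le\delta_0\,\mathcal E(w_0)+A\,\Phi_{T/P}\tag{4}$$
for every $f$ in the class. A method may thus lose in risk, in sample size, or in both. Our upper bounds on the price hold once $T$ exceeds a polynomial in $\kappa$. Our lower bounds hold for every $T$.

Ge et al. (2019) take the noise covariance to be bounded by a multiple of the Hessian. Their variance calculation treats each eigendirection separately, so it also applies to (1). Theorem 1 includes this case for comparison.

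## 3 Main results

### 3.1 Step Decay is near optimal among schedules

> **Algorithm 1 (Step Decay).** Let $K=\lceil\log_2T\rceil$ with $T\ge2$, and assume that $K$ divides $T$. For $k=1,\dots,K$, take $T/K$ SGD steps with stepsize $2^{-k}/L$. Return the final iterate $w_T$.

**Theorem 1.** *Let $n'=cT/((d+\log T)\log T)$. For every $f$, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E(w_T)\le2e^{-T/(2\kappa K)}\mathcal E(w_0)+C\min\big\{\Phi_{n'},\ \kappa\log^2T\cdot\Phi_T\big\}.$$
*If $f$ is quadratic, the last term can be replaced by $C\log T\cdot\Phi_T$.*

The next result shows that the dependence on $d$ and $\kappa$ is necessary.

**Theorem 2.** *Let $\kappa\ge128$, $d\ge\kappa$ and $T\ge1$. There are an objective $f$ and a starting point with $\mathcal E(w_0)\le C\sigma^2d/(\mu T)$ and $\Phi_n\le4\sigma^2d/(Ln)$ for all $n$, such that every deterministic schedule with $0\le\eta_t\le1/L$ gives*
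$$\mathbb E\,\mathcal E(w_T)\ge c\,\kappa\cdot\frac{\sigma^2d}{LT}.$$

If $128\le d<\kappa$, apply the theorem with condition number $d$. The best price of such a schedule is therefore $\min\{d,\kappa\}$, up to logarithms.

### 3.2 No stochastic gradient method is statistically optimal

An *algorithm* is now any randomized rule that chooses its queries and its output from the earlier answers. Its memory and computation are unlimited, and it may query anywhere in $\mathbb R^d$.

**Theorem 3.** *There is a universal $\kappa_0$ with the following property. For all $\kappa\ge\kappa_0$, $T\ge1$ and $L,\sigma>0$, there are a dimension $d\le\kappa^2$ and a distribution over $L$-smooth, $(L/\kappa)$-strongly convex objectives such that, with*
$$\varepsilon_T=\frac{\sqrt\kappa}{\log\kappa}\cdot\frac{\sigma^2d}{LT},$$
*both statements below hold.*

1. *Every objective in the family is quadratic near its minimizer, has $\mathcal E(0)\le C\varepsilon_T$, and satisfies*
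$$\Phi_n\le\frac{4\sigma^2d}{Ln}\qquad\text{for all }n\ge\frac{CT\log\kappa}{\sqrt\kappa}.$$
2. *Every algorithm that makes $T$ queries has $\mathcal E(\widehat w)\ge c\,\varepsilon_T$ with probability at least $1/2$.*

Substituting these bounds in (4) gives $AP\ge c\sqrt\kappa/\log\kappa$. This applies to averaging, momentum, adaptive stepsizes and learned preconditioners alike.

To see the product of costs, take a target accuracy that is a small constant times $\varepsilon_T$. ERM reaches it with $n=O(T\log\kappa/\sqrt\kappa)$ samples, and Nesterov's method reaches it with $O(\sqrt\kappa)$ exact gradients. With noisy gradients, $\Omega(n\sqrt\kappa/\log\kappa)$ queries are needed. Since $T$ is arbitrary, an additive burn-in depending only on $d$ and $\kappa$ cannot explain this gap.

The scale of the objective depends on $T$, so the theorem is consistent with asymptotic optimality on a fixed objective.

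The hard objective has a narrow valley around a hidden subspace. Inside the valley, about $\sqrt\kappa$ directions must be discovered in sequence. Outside it, the informative part of the gradient stays bounded, so distant queries do not strengthen the signal. The proof shows that each group of $O(\log\kappa)$ directions costs about as many queries as ERM needs samples for the entire problem.

### 3.3 Beating every schedule

Dividing $f$ and $\sigma$ by $L$, we may assume $L=1$.

> **Algorithm 2 (one phase).** The inputs are $w_0$ and an integer $n$. Set
> $$\rho=\kappa^{1/3},\quad N=\lceil12\rho\rceil,\quad\epsilon=\sqrt{2/\rho},\quad M=Nn,\quad a_k=\rho k/2,\quad A_k=\textstyle\sum_{j\le k}a_j.$$
> The routine $\mathrm{Sample}(x)$ starts at $x$ and takes $\lceil4\rho n\log\kappa\rceil$ SGD steps of size $1/n$ on $f(\cdot)+\|\cdot-x\|^2/(2\rho)$. It returns the final iterate.
>
> Set $x_0=v_0=w_0$. For $k=1,\dots,N$:
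>
> 1. Set $y_k=(A_{k-1}x_{k-1}+a_kv_{k-1})/A_k$ and $G_k=(y_k-\mathrm{Sample}(y_k))/\rho$.
> 2. From $u_0=v_{k-1}$, take $M$ SGD steps of size $1/M$ on
> $$J_k(u)=a_k\langle G_k,u\rangle+\epsilon a_kf(u)+\tfrac12\|u-v_{k-1}\|^2.$$
> 3. Let $\bar v_k$ be the average of $u_1,\dots,u_M$ with weights proportional to $(1-1/M)^{M-j}$. Set $v_k=u_M$ and $x_k=(A_{k-1}x_{k-1}+a_k\bar v_k)/A_k$.
>
> Return $\mathrm{Sample}(x_N)$.

**Theorem 4.** *Let $\kappa\ge8$ and $n\ge\kappa^2$. Running $S$ phases of Algorithm 2, each from the previous output, uses at most $CS\kappa^{2/3}n\log\kappa$ queries. For every $f$, in every dimension,*
$$\mathbb E\,\mathcal E(\widehat w)\le2^{-S}\mathcal E(w_0)+C\log\kappa\cdot\Phi_n.$$

The algorithm needs neither $\sigma$ nor $\Phi_n$. With Gaussian noise, constant-stepsize SGD approximately samples a Gibbs distribution. This makes $G_k$ a nearly unbiased gradient of one fixed smooth approximation of $f$. The term $\epsilon f$ then prevents the noise in $G_k$ from accumulating under acceleration.

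## 4 Conclusions and Discussion

The logarithmic price of Step Decay on quadratics does not extend to smooth convex objectives, for any algorithm. Step Decay is still near optimal among stable schedules, while other methods can be polynomially better.

This paper does not close the gap between the exponents $1/2$ and $2/3$. Its lower bounds concern the oracle (1), and they leave room for better guarantees when the noise covariance is tied to the Hessian. Theorem 4 uses Gaussianity, and extending it to other noise laws is also open.

## A Preliminaries

**Lemma 5.** *ERM satisfies $\mathbb E\,\mathcal E(\widehat w_n)\le\Phi_{n/4}$. Conversely, let $f_u=f-\langle u,\cdot\rangle$ with $u\sim N(0,\sigma^2I/n)$. Any estimator that knows $f$ and sees $n$ samples for $f_u$ has expected excess risk at least $\Phi_n/4$ on $f_u$.*

*Proof.* ERM minimizes $f-\langle\zeta,\cdot\rangle$ with $\zeta\sim N(0,\sigma^2I/n)$. Hence $\mathcal E(\widehat w_n)\le\langle\zeta,\widehat w_n-w^*\rangle$, and
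$$\mathcal E(\widehat w_n)\le\langle2\zeta,\widehat w_n-w^*\rangle-\mathcal E(\widehat w_n)\le\varphi(2\zeta).$$

For the converse, the data are equivalent to $n$ draws from $N(u,\sigma^2I)$. The posterior mean $\hat u$ has law $N(0,\sigma^2I/(2n))$. The excess risk of $\widehat w$ on $f_u$ is
$$\varphi(u)-\big[\langle u,\widehat w-w^*\rangle-\mathcal E(\widehat w)\big].$$
Given the data, the bracket has mean at most $\varphi(\hat u)$. The expected excess risk is therefore at least $\Phi_n-\Phi_{2n}$. Since $\varphi$ is convex and $\varphi(0)=0$, we have $\Phi_{2n}\le\Phi_n/\sqrt2$. ∎

**Rescaling.** Let $f_0$ be $2$-smooth with noise level $\sigma_0$. Put $s=2\sigma/(L\sigma_0)$ and $f(w)=(Ls^2/2)f_0(w/s)$. The oracle for $f$ at noise level $\sigma$ is equivalent to the oracle for $f_0$. Excess risks and $\Phi_n$ are both multiplied by $2\sigma^2/(L\sigma_0^2)$, and a stepsize $\eta$ for $f$ corresponds to $\eta L/2$ for $f_0$. In the lower bounds we may therefore take $L=2$ and choose $\sigma$ as a function of $T$.

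We use the following consequence of smoothness:
$$\mathcal E(x)\le2\mathcal E(y)+L\|x-y\|^2.\tag{5}$$
We also use two published results.

**Fact 6** (Hargé, 2004). *If $Y$ has a log-concave density with respect to a Gaussian of covariance $s^2I$, then $\mathbb Eh(Y-\mathbb EY)\le\mathbb Eh(s\xi)$ for every convex $h$.*

**Fact 7** (Dalalyan and Karagulyan, 2019, Theorem 1). *Let $U$ be $m_1$-strongly convex and $m_2$-smooth on $\mathbb R^d$, let $\pi\propto e^{-U}$, and let $h\le2/(m_1+m_2)$. After $j$ steps of $y\leftarrow y-h\nabla U(y)+\sqrt{2h}\,\xi$, the law $\nu_j$ of $y$ satisfies*
$$W_2(\nu_j,\pi)\le(1-m_1h)^jW_2(\nu_0,\pi)+2(m_2/m_1)\sqrt{hd}.$$

## B Proofs of results in Section 3.1

### Proof of Theorem 1

Write $n=T/K$, $\eta_k=2^{-k}/L$ and $\tau_k=n\eta_k$, so that $\tau_K\le1/L$. Let $x_k$ be the iterate after stage $k$, with $x_0=w_0$. Let $y_k$ be the result of running stage $k$ from $x_{k-1}$ without noise, and put $E_k=\mathcal E(y_k)$. The standard bounds for gradient descent give
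$$E_1\le e^{-n/(2\kappa)}\mathcal E(w_0),\qquad E_k\le\mathcal E(u)+\frac{\|x_{k-1}-u\|^2}{2\tau_k}\quad\text{for all }u.\tag{6}$$
Define
$$r^2=\frac{512\sigma^2(d+2\log T)}n,\qquad\omega=\max_w\{r\|w-w^*\|-\mathcal E(w)\},\qquad h_k=\frac{r^2\tau_k}{16}.$$
Then $r^2/(2L)\le\omega\le r^2/(2\mu)$.

*Noise within a stage.* Gradient steps are nonexpansive. Hence, given $x_{k-1}$, we have $\mathbb E\|x_k-y_k\|^2\le\tau_k^2\sigma^2d/n$, and $x_k$ is a $(\sigma\tau_k/\sqrt n)$-Lipschitz function of the noise in stage $k$.

For $k\ge2$, put $X_k=\|x_{k-1}-y_{k-1}\|^2/\tau_k$. Gaussian concentration gives
$$\Pr\big[X_k>8\tau_k\sigma^2(d+t)/n\big]\le e^{-t/2}.$$
Let $D_k=(X_k-h_k/4)_+$. Integrating over $t\ge2\log T$ yields
$$\sum_k\mathbb ED_k\le\frac{16\sigma^2}{LT}\le\omega.$$

*Progress between stages.* Fix $k\ge2$. Let $z=y_{k-1}$ and $\lambda=\min\{1,h_k/E_{k-1}\}$. The point $w^*+\lambda(z-w^*)$ has excess risk at most $h_k$, so $\lambda\|z-w^*\|\le(h_k+\omega)/r$. Applying (6) with $u=z-\lambda(z-w^*)$ gives
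$$E_k\le(E_{k-1}-h_k)_++\frac{(h_k+\omega)^2}{r^2\tau_k}+X_k.$$
While $h_k\ge\omega$, the middle term is at most $h_k/4$, and so
$$(E_k-h_{k+1})_+\le(E_{k-1}-h_k)_++D_k.$$
Once $h_k<\omega$, which happens by $k=K$, take $u=z$ instead. This gives $E_k\le E_{k-1}+h_k/4+D_k$. Summing the two recursions gives $\mathbb EE_K\le E_1+3\omega$. By (5),
$$\mathbb E\,\mathcal E(w_T)\le2E_1+7\omega.$$

*Comparison with $\Phi$.* Let $w$ attain the maximum that defines $\omega$. With probability more than $1/7$, we have $\langle\xi,w-w^*\rangle\ge\|w-w^*\|$. Since $\varphi\ge0$, this shows $\omega\le7\Phi_{\sigma^2/r^2}$. Also, (3) gives $\omega\le r^2/(2\mu)\le C\kappa\log^2T\cdot\Phi_T$.

*Quadratics.* The bias contributes at most $E_1$. In an eigendirection with eigenvalue $\lambda$, the final variance is at most
$$\frac{\sigma^2}{n\lambda^2}\Big(\sum_{k<K}(\lambda\tau_k)^2e^{-\lambda\tau_k}+(\lambda\tau_K)^2\Big)\le\frac{C\sigma^2}{n\lambda^2}.$$
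Multiply by $\lambda/2$ and sum over the eigenvalues. ∎

### Proof of Theorem 2

Take $L=2$ and $D^2=\kappa/4\ge32$, and choose $\sigma$ so that $T=\sigma^2dD^2/32$. For $(y,z)\in\mathbb R\times\mathbb R^{d-1}$, let
$$f(y,z)=\frac{y^2}{2D^2}+\frac{\|z\|^2}2+\frac14\tanh(y/D)\,U(z),\qquad U(z)=1-e^{-\|z\|^2/2}.$$
The Hessian of $(s,z)\mapsto\tanh(s)U(z)$ has norm at most $2$. Hence $\frac12H\preceq\nabla^2f\preceq\frac32H$ with $H=\operatorname{diag}(D^{-2},I)$. The minimizer is $0$, and $\Phi_n\le\sigma^2\operatorname{tr}(H^{-1})/n\le2\sigma^2d/n$.

Start at $(-D,0)$, where $\mathcal E=1/2$. It suffices to show that $q:=\mathbb Ey_T^2/D^2\ge c$.

Define
$$p_t=\frac{\operatorname{sech}^2(y_t/D)\,U(z_t)}{4D}\in\Big[0,\frac1{4D}\Big],\qquad\pi_t=\prod_{s>t}\Big(1-\frac{\eta_s}{D^2}\Big).$$
Unrolling the update of $y$ gives
$$D\sqrt q\ge-\mathbb Ey_T=\pi_0D+\sum_t\eta_t\pi_t\,\mathbb Ep_{t-1}.\tag{7}$$
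If $\sum_t\eta_t\le D^2/2$, then $\pi_0\ge1/2$ and we are done. Otherwise choose a suffix $W=(t_0,T]$ with $\sum_W\eta_t\in[D^2/4,D^2/2]$. Then $\pi_t\ge1/2$ for $t\ge t_0$.

*Noise keeps $z$ away from zero.* We have $z_t=\beta z_{t-1}-\eta_t\sigma\xi$, where $\beta\in[1-2\eta_t,1]$ is determined by the past. With $s=\eta_t^2\sigma^2$, a Gaussian integral gives
$$\mathbb E[1-U(z_t)\mid\text{past}]=(1+s)^{-(d-1)/2}\,(1-U(z_{t-1}))^{\beta^2/(1+s)}.$$
Put $u_t=\min\{\mathbb EU(z_t),1/2\}$ and $x=(1-4\eta_t)_+u_{t-1}$. By Bernoulli's inequality and $1+s-x\le(1-x)(1+s)^2$,
$$1-\mathbb EU(z_t)\le(1+s)^{-(d+1)/2}(1+s-x)\le\frac{1-x}{1+sd/4}.$$
Consequently,
$$u_t\ge(1-4\eta_t)u_{t-1}+\frac{\eta_t}4\,\mathbf 1\{\eta_t\sigma^2d\ge4\}.$$
The stepsizes for which the indicator vanishes sum to at most $4T/(\sigma^2d)=D^2/8$. Summing over $W$ therefore gives
$$\sum_W\eta_tu_{t-1}\ge\frac14\Big(\frac{D^2}{32}-\frac12\Big)\ge\frac{D^2}{256}.$$

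*The resulting drift moves $y$.* For $t\ge t_0$, the value $y_T$ is the sum of $\pi_ty_t$, a drift of size at most $D/8$, and a centered Gaussian independent of $y_t$. If $|y_t|\ge D$, then $|y_T|\ge D/4$ with conditional probability at least $1/2$. Thus $\Pr[|y_t|\ge D]\le32q$.

Since $\operatorname{sech}^2(1)>0.4$, we get $\mathbb Ep_t\ge(u_t-32q)/(10D)$. Now (7) gives $\sqrt q\ge\frac1{20}\big(\frac1{256}-16q\big)$, so $q\ge c$. ∎

## C Proofs of results in Section 3.2

Take $L=2$ and set
$$m=\lfloor\sqrt{\kappa/32}\rfloor,\quad d=1024m^4,\quad\alpha=m^{-3/2},\quad b_j=(2m-j)\alpha,\quad\ell=\lceil\log_2(8/\alpha)\rceil.$$
Then $d\le\kappa^2$, and $m^{-1/2}\le b_j\le2m^{-1/2}$ for $0\le j\le m$.

Let $V=(v_1,\dots,v_m)$ be a uniformly random orthonormal frame in $\mathbb R^d$. Put $u_j=v_1+\dots+v_j$, with $u_0=0$. Write $w_\perp$ for the component of $w$ orthogonal to the frame. For $0\le k\le m$, define
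$$\psi_k(g)=\frac12\|g\|^2+\frac12\sum_{j=1}^k(\langle u_j,g\rangle+b_j)_+^2,\qquad f_k(w)=\max_{g:\,\psi_k(g)\le8}\{\langle g,w\rangle-\psi_k(g)\}.$$
The function $f_k$ is convex and $1$-smooth, and it depends only on $v_1,\dots,v_k$. Its gradient $g_k(w)$ is the maximizer, so $\|g_k(w)\|\le4$. The hard objective is
$$f(w)=f_m(w)+\frac{\mu_0}2\|w\|^2,\qquad\mu_0=\frac1{16m^2}\ge\frac2\kappa.$$

Since $\psi_k(0)\le2<8$, the KKT conditions apply. They say that $g=g_k(w)$ if and only if, for some $t\ge1$,
$$w=t\nabla\psi_k(g),\qquad\psi_k(g)\le8,\qquad(t-1)(\psi_k(g)-8)=0.\tag{8}$$
In particular $w_\perp=tg_\perp$, so $t\ge\|w_\perp\|/4$.

**Lemma 8** (Statistical rate). *The function $f$ is quadratic near $w^*$ and satisfies*
$$f(w^*)\le-\psi_m(0)+\tfrac18,\qquad\mathcal E(0)\le2,\qquad\Phi_n\le2\sigma^2d/n\quad\text{for }n\ge16\sigma^2d.$$

*Proof.* The point $w^\circ=\sum_{j=1}^mb_ju_j$ minimizes $f_m$, with value $-\psi_m(0)$, and $\|w^\circ\|\le2m$. This gives the first bound and also $\|w^*\|\le2m$. The second bound follows from $f(0)\le0$ and $f\ge-2$.

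Let $Q=I+\sum_ju_ju_j^\top$. Then $\|Q\|\le m^2$, $\operatorname{tr}Q\le2d$, and $\sqrt{2\psi_m(g)}\le2+\|g\|_Q$. The vector $g^*=g_m(w^*)=-\mu_0w^*$ has norm at most $1/(8m)$. So the constraint is slack at $g^*$, and $w^*=\nabla\psi_m(g^*)$. Every $\langle u_j,g^*\rangle+b_j$ is positive, so $\psi_m$ is quadratic near $g^*$ and $f$ is quadratic near $w^*$.

If $\|\zeta\|_Q\le1$, then $g^*+\zeta$ is feasible. In that case, for every $w$,
$$\mathcal E(w)\ge f_m(w)-f_m(w^*)-\langle g^*,w-w^*\rangle\ge\langle\zeta,w\rangle-\psi_m(g^*+\zeta)+\psi_m(g^*).$$
The Hessian of $\psi_m$ is at most $Q$, so $\varphi(\zeta)\le\frac12\|\zeta\|_Q^2$. For all other $\zeta$, strong convexity gives $\varphi(\zeta)\le8m^2\|\zeta\|^2$.

Now take $\zeta=\sigma\xi/\sqrt n$ with $n\ge16\sigma^2d$. Gaussian concentration gives $\Pr[\|\zeta\|_Q>1]\le e^{-2d/m^2}$. By Cauchy–Schwarz,
$$\Phi_n\le\frac{\sigma^2d}n\big(1+8\sqrt3\,m^2e^{-d/m^2}\big)\le\frac{2\sigma^2d}n.\qquad∎$$

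**Lemma 9** (Stability far from the valley). *If $w_\perp=w'_\perp\ne0$, then*
$$\|g_k(w)-g_k(w')\|\le4\|w-w'\|/\|w_\perp\|.$$

*Proof.* Let $(g,t)$ and $(g',t')$ solve (8) for $w$ and $w'$. Strong convexity of $\psi_k$ gives
$$\langle w-w',g-g'\rangle\ge(t-t')\big(\psi_k(g)-\psi_k(g')\big)+\frac{t+t'}2\|g-g'\|^2.$$
The first term on the right is nonnegative by (8). Finally, $t,t'\ge\|w_\perp\|/4$. ∎

Call $w$ *$i$-quiet* if $\langle v_j,w\rangle\le\alpha\|w_\perp\|/8$ for all $j>i$.

**Lemma 10** (Quiet points reveal few directions). *If $w$ is $i$-quiet and $k=i+\ell\le m$, then $g_m(w)=g_k(w)$ and $f_m(w)=f_k(w)$.*

*Proof.* Let $g=g_m(w)$ and $s_j=\langle u_j,g\rangle+b_j$. Feasibility gives $s_j\le4$ for $j\ge1$, and also $s_0=b_0\le4$. For $j>i$, the $v_j$ component of (8) reads
$$\langle v_j,g\rangle+\sum_{l\ge j}(s_l)_+=\langle v_j,w\rangle/t\le\alpha/2.$$
Since $s_j-s_{j-1}=\langle v_j,g\rangle-\alpha$, we obtain
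$$s_j+(s_j)_+\le s_{j-1}-\alpha/2.$$
Thus $(s_j)_+$ at least halves at each index after $i$, and $s_k\le4\cdot2^{-\ell}\le\alpha/2$. The same inequality then gives $s_j\le0$ for all $j>k$. So $\psi_m$ and $\psi_k$ have the same value and gradient at $g$, and $g$ satisfies (8) for $\psi_k$. ∎

**Lemma 11** (Queries made without knowing the later directions). *Let $i+\ell\le m$ and $c_0=2^{-12}$. Fix $w$ and $v_1,\dots,v_i$, and draw the rest of the frame uniformly. With $Z=\|g_m(w)-g_{i+\ell}(w)\|^2$,*
$$\Pr[w\text{ is not }i\text{-quiet}]\le e^{-m},\qquad\log\mathbb Ee^{c_0dZ}\le e^{-m}.$$

*Proof.* If $w\in\operatorname{span}(v_1,\dots,v_i)$, then $w$ is $i$-quiet and $Z=0$. Otherwise, by rotation invariance, $(\langle v_j,w\rangle/\|w_\perp\|)_{j>i}$ has the law of $(\gamma_j/\chi)_{j>i}$. Here the $\gamma_j$ are standard normal, $\chi^2$ is chi-squared with $d-m$ degrees of freedom, and all are independent.

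Lower each coordinate $\langle v_j,w\rangle$ with $j>i$ that exceeds $\alpha\|w_\perp\|/8$ to that value. The resulting point is $i$-quiet and has the same component $w_\perp$. Lemmas 9 and 10 give
$$Z\le64\sum_{j>i}(\gamma_j/\chi-\alpha/8)_+^2.$$
Let $\beta=\alpha\sqrt d/16=2\sqrt m$. On the event $\chi^2\ge d/4$, we have $dZ\le256\sum_j(\gamma_j-\beta)_+^2$. The complementary event has probability at most $e^{-d/32}$, and $Z\le64$ always. Since $\mathbb Ee^{(\gamma_j-\beta)_+^2/4}\le1+e^{-\beta^2/2}$,
$$\mathbb Ee^{c_0dZ}\le(1+e^{-2m})^m+e^{-d/64}.$$
Similarly, $w$ fails to be $i$-quiet with probability at most $me^{-2m}+e^{-d/32}$. Both claims follow. ∎

### Proof of Theorem 3

Fix an algorithm. Let $P$ be the joint law of $V$, the algorithm's random seed, and the oracle's answers. Let $P_r$ be the same law when $f_m$ is replaced by $f_{r\ell}$. Under $P_r$, given the seed, the answers and $v_1,\dots,v_{r\ell}$, the rest of the frame is still uniform.

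Let $I_r(t)$ be the divergence $\mathrm{KL}(P\|P_r)$ restricted to $V$, the seed and the first $t$ answers. If $w_s$ is the $s$-th query, the chain rule gives
$$I_r(t)=\frac1{2\sigma^2}\sum_{s=1}^t\mathbb E_P\|g_m(w_s)-g_{r\ell}(w_s)\|^2.\tag{9}$$
Put $a=1/(2c_0\sigma^2d)$. The bound $\|g_k\|\le4$ gives $I_0(t)\le32t/\sigma^2\le d\,at$.

For $r\ge1$, apply the Donsker–Varadhan inequality
$$\mathbb E_PX\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^X$$
with $P'=P_{r-1}$. The query $w_s$ depends only on the seed and the first $s-1$ answers. Lemma 11 therefore gives
$$c_0d\;\mathbb E_P\|g_m(w_s)-g_{r\ell}(w_s)\|^2\le I_{r-1}(s-1)+e^{-m}.$$
Substituting in (9) yields the recursion
$$I_r(t)\le a\sum_{s=0}^{t-1}\big(I_{r-1}(s)+e^{-m}\big).$$
Using $\sum_{s<t}s^j\le t^{j+1}/(j+1)$, induction on $r$ gives
$$I_r(t)\le d\,\frac{(at)^{r+1}}{(r+1)!}+e^{-m}\sum_{j=1}^r\frac{(at)^j}{j!}.$$

Let $R=\lfloor m/(2\ell)\rfloor$, and choose $\sigma$ so that $aT=R/e^2$. Since $R!\ge(R/e)^R$, for $\kappa_0$ large enough we have
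$$I_{R-1}(T)\le de^{-R}+e^{R-m}\le\tfrac18.$$
Under $P_{R-1}$, the output $\widehat w$ is $(R-1)\ell$-quiet with probability at least $1-e^{-m}$. By Pinsker's inequality, the same event has probability at least $1/2$ under $P$.

On that event, Lemma 10 and $R\ell\le m/2$ give
$$f(\widehat w)\ge f_m(\widehat w)=f_{R\ell}(\widehat w)\ge-\psi_{R\ell}(0)\ge-\psi_m(0)+\tfrac14.$$
By Lemma 8, $\mathcal E(\widehat w)\ge1/8$.

Our choice of $\sigma$ makes $T=\Theta(\sigma^2d\sqrt\kappa/\log\kappa)$, so $\varepsilon_T=\Theta(1)$. This proves part 2, and Lemma 8 gives part 1. Rescaling gives the result for general $L$ and $\sigma$. ∎

## D Proofs of results in Section 3.3

Take $L=1$ and $f(w^*)=0$. Set $\Delta=\sigma^2d/n\le2\Phi_n$ and $\theta=\sigma^2/(2n)$. Define
$$F(x)=-\theta\log\mathbb E_{y\sim N(x,\rho\theta I)}e^{-f(y)/\theta},\qquad\pi_x(y)\propto\exp\Big(-\frac{f(y)}\theta-\frac{\|y-x\|^2}{2\rho\theta}\Big).$$

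**Lemma 12.** *Let $Y\sim\pi_x$. The function $F$ is convex and $(1/\rho)$-smooth, with $\nabla F(x)=(x-\mathbb EY)/\rho$. Moreover,*
$$\mathbb Ef(Y)\le F(x),\qquad F(w^*)\le\frac\Delta4\log(1+\rho),\qquad\|x-w^*\|^2\le4\kappa F(x).$$

*Proof.* Differentiation gives the gradient formula and $\nabla^2F=I/\rho-\operatorname{Cov}(Y)/(\rho^2\theta)$. Fact 6 gives $\operatorname{Cov}(Y)\preceq\rho\theta I$, which proves convexity. Next,
$$F(x)=\mathbb Ef(Y)+\theta\,\mathrm{KL}\big(\pi_x\,\|\,N(x,\rho\theta I)\big)\ge\mathbb Ef(Y).$$
Finally, $F$ is monotone in $f$. For $f=\frac\lambda2\|\cdot-w^*\|^2$, it equals
$$\frac{\lambda\|x-w^*\|^2}{2(1+\rho\lambda)}+\frac{\theta d}2\log(1+\rho\lambda).$$
Taking $\lambda=1$ and $\lambda=1/\kappa$ proves the last two bounds. ∎

**Lemma 13.** *The output $\widehat Y=\mathrm{Sample}(x)$ can be coupled with $Y\sim\pi_x$ so that*
$$\mathbb E\|\widehat Y-Y\|^2\le\kappa^{-6}\|x-w^*\|^2+17\rho^2\Delta/\kappa^2.$$

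*Proof.* The routine is the chain of Fact 7 with $h=\theta/n$, $m_1=1/(\rho\theta)$ and $m_2/m_1=1+\rho$.

Let $p$ be the mode of $\pi_x$. Comparing its density with the density at $w^*$ shows $\|p-x\|\le\|w^*-x\|$. Integration by parts gives $\mathbb E\|Y-p\|^2\le d/m_1$. Hence $\mathbb E\|Y-x\|^2\le2\|x-w^*\|^2+\rho\Delta$.

By Fact 7, the final squared Wasserstein distance is at most
$$2\kappa^{-8}\big(2\|x-w^*\|^2+\rho\Delta\big)+16\rho^2\Delta/n.$$
Now use $n\ge\kappa^2$ and $\kappa\ge8$. ∎

**Lemma 14.** *Let $q=(1-1/M)^M$ and $c_q=1/(2(1-q))\in[\frac12,1]$. Conditionally on everything before step 2 of iteration $k$,*
$$\begin{aligned}&\mathbb E\Big[a_k\langle G_k,\bar v_k-w^*\rangle+\epsilon a_kf(\bar v_k)+\tfrac12\|\bar v_k-v_{k-1}\|^2\Big]\\&\qquad\le c_q\big(\|v_{k-1}-w^*\|^2-\mathbb E\|v_k-w^*\|^2\big)+a_k\Delta.\end{aligned}$$

*Proof.* The function $J_k$ is $1$-strongly convex, and its smoothness $1+\epsilon a_k$ is at most $M$. Its stochastic gradient has total variance $s^2=\epsilon^2a_k^2\sigma^2d$. Put $\gamma=1/M$. An exact gradient step from $u$ to $u^+$ satisfies
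$$2\gamma\big(J_k(u^+)-J_k(w^*)\big)\le(1-\gamma)\|u-w^*\|^2-\|u^+-w^*\|^2.$$
With noise, the same inequality holds in expectation after adding $2\gamma^2s^2$ on the right.

Sum these inequalities with weights $(1-\gamma)^{M-j}$ and use convexity. This gives
$$\mathbb EJ_k(\bar v_k)-J_k(w^*)\le c_q\big(q\|v_{k-1}-w^*\|^2-\mathbb E\|v_k-w^*\|^2\big)+\gamma s^2.$$
Expand $J_k$ and use $qc_q+\frac12=c_q$. Since $\epsilon^2a_k\le N$, we have $\gamma s^2\le a_k\Delta$. ∎

### Proof of Theorem 4

*The accelerated step.* We have $x_k-y_k=(a_k/A_k)(\bar v_k-v_{k-1})$ and $a_k^2\le\rho A_k$. Smoothness and convexity of $F$ therefore give
$$A_kF(x_k)\le A_{k-1}F(x_{k-1})+a_kF(w^*)+a_k\langle\nabla F(y_k),\bar v_k-w^*\rangle+\tfrac12\|\bar v_k-v_{k-1}\|^2.\tag{10}$$

*Absorbing the noise.* Given the past, couple $\widehat Y=\mathrm{Sample}(y_k)$ with $Y$ as in Lemma 13. Then
$$\nabla F(y_k)=G_k+\zeta+b,\qquad\zeta=(Y-\mathbb EY)/\rho,\qquad b=(\widehat Y-Y)/\rho.$$
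By the definition of $\varphi$ and strong convexity, the following holds pointwise:
$$\langle\zeta+b,\bar v_k-w^*\rangle-\epsilon f(\bar v_k)\le\frac\epsilon2\,\varphi\Big(\frac{2\zeta}\epsilon\Big)+\frac\kappa\epsilon\|b\|^2.\tag{11}$$
Since $4\theta/(\rho\epsilon^2)=\sigma^2/n$, Fact 6 gives $\mathbb E\varphi(2\zeta/\epsilon)\le\Phi_n$.

*The potential.* Let $\Psi_k=A_kF(x_k)+c_q\|v_k-w^*\|^2$. The point $y_k$ is a convex combination of $x_{k-1}$ and $v_{k-1}$. Also $y_1=v_0$, and $A_j\ge1$ for $j\ge1$. Lemma 12 thus gives $\|y_k-w^*\|^2\le4\kappa\Psi_{k-1}$.

Using Lemma 13 together with $\epsilon\rho\ge2$ and $N\le\kappa^2$, we get
$$\frac{a_k\kappa}\epsilon\,\mathbb E\|b\|^2\le N\kappa^{-4}\,\mathbb E\Psi_{k-1}+17a_k\Delta\le\frac{\mathbb E\Psi_{k-1}}N+17a_k\Delta.$$
Combining this with (10), (11) and Lemmas 12 and 14 yields
$$\mathbb E\Psi_k\le\Big(1+\frac1N\Big)\mathbb E\Psi_{k-1}+Ca_k\log\kappa\cdot\Phi_n.$$
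Now $\Psi_0\le2\kappa f(w_0)$ and $A_N\ge36\kappa$. Hence
$$\mathbb EF(x_N)\le\frac e{18}f(w_0)+C\log\kappa\cdot\Phi_n.$$

*The output.* By (5) and Lemmas 12 and 13,
$$\mathbb Ef(\mathrm{Sample}(x_N))\le3\,\mathbb EF(x_N)+17\Delta\le\tfrac12f(w_0)+C\log\kappa\cdot\Phi_n.$$
Iterating over $S$ phases proves the risk bound. Each phase uses
$$(N+1)\lceil4\rho n\log\kappa\rceil+N^2n\le C\kappa^{2/3}n\log\kappa$$
queries. ∎
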